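# Local Minima That Trap the Online Gradient Algorithm with Stochastic Inputs for Pi-Sigma Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is asked whether a stochastic order of the inputs frees a Pi-Sigma network from its local minima. For the $n$-bit parity problem with $n\ge8$, a network with $n$ summation nodes is proved to have at least $n^{7n/8}e^{-O(n)}$ different local minima, each of which fits only a fraction $2^{-\lfloor n/8\rfloor}$ of the samples. They attract the online gradient method for every order of the inputs, at all learning rates up to 85% of the critical rate above which exact solutions are almost never reached. Other non-global minima attract up to a fraction $1-O(1/n)$ of that rate. Furthermore, such minima still exist when the number of nodes is quadratic in $n$.

**Key words:** Pi-Sigma neural network, online gradient algorithm, stochastic input, local minimum, parity problem.

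## 1 Introduction

The Pi-Sigma network (PSN) of Shin and Ghosh [12] applies an activation function to a product of affine functions of its input. It represents $n$-bit parity exactly with $n$ summation nodes, and parity is a standard test problem for it. Kang, Xiong, Zhang and Wu [7] study the convergence of the online gradient method with special stochastic inputs (OGM-SS) for PSN, in which the samples are reshuffled in every epoch. They prefer it to a fixed order because sampling noise is expected to drive the weights out of local minima [3]. It has since been shown that bounded reshuffled iterations converge under a Łojasiewicz inequality [8] and that reshuffling avoids strict saddle points [10]. These results leave two questions open. Does PSN have non-global local minima on the parity problem? If so, does OGM-SS leave them when the learning rate is nearly as large as training allows?

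In this paper we construct local minima that OGM-SS does not leave. Eight nodes whose weights form a Hadamard matrix compute the parity of eight bits on half of the inputs. On each of the other inputs at least four of these nodes vanish. Hence every sample has zero gradient, including those that the network gets wrong, and there is no sampling noise. We prove that such configurations are local minima and compare their stability with that of the exact solutions.

We know of no earlier proof that PSN has non-global local minima for parity. The closest results concern other models. Bad local minima are absent for the classical sigmoid XOR network [5] and, under a minimum-norm condition, for tree tensor networks with realizable targets [4]. They occur for ReLU networks with Gaussian inputs [11], sometimes at every width [14]. The attraction of stochastic gradient methods to zero or duplicated neurons is studied in [1]; our minima with $n$ nodes have linearly independent weight vectors. The idea of comparing minima by their stable learning rates is taken from [13]. We also use three classical facts, whose short proofs are included: the Walsh spectra of Boolean functions of three variables [9], the minimum-weight words of the code spanned by the lines of an affine space [2], and the contraction property of relaxed Kaczmarz steps (see [6] for the method).

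## 2 PSN and OGM-SS

The inputs are the $J=2^n$ points $x$ of $X=\{-1,1\}^n$. With the bias unit they become $\xi=(x,-1)\in\mathbb R^P$, where $P=n+1$. The network has $N$ summation nodes with weights $w=(w_1,\dots,w_N)\in\mathbb R^{NP}$, and we identify node $k$ with the affine function $w_k\cdot\xi$ of $x$. The output is

$$y=g(p(w,x)),\qquad p(w,x)=\prod_{k=1}^N(w_k\cdot\xi).\tag{1}$$

For targets $O(x)$, the sample errors and the error function are

$$f_x(w)=\tfrac12\big(O(x)-g(p(w,x))\big)^2,\qquad E(w)=\sum_{x\in X}f_x(w).\tag{2}$$

In epoch $m$ the inputs are listed in an order $x^{m,1},\dots,x^{m,J}$, and

$$w^{mJ+j}=w^{mJ+j-1}-\eta_m\nabla f_{x^{m,j}}(w^{mJ+j-1}),\qquad 1\le j\le J,\ m=0,1,\dots\tag{3}$$

OGM-SS draws the orders at random. Our results hold for every sequence of orders.

We call $w^*$ a *trap* if $E(w^*)>0$, all the gradients $\nabla f_x(w^*)$ vanish, and $w^*$ is a local minimum of $\sum_x\pi_xf_x$ for every choice of positive numbers $\pi_x$. In particular, a trap is a local minimum of $E$.

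We say that $w^*$ *attracts up to the rate* $\bar\eta$ if every neighborhood $V$ of $w^*$ contains a neighborhood $U$ with the following property. For all $w^0\in U$, all orders, and all learning rates satisfying

$$0<\eta_m\le\bar\eta,\qquad \sum_m\eta_m=\infty,\tag{4}$$

the sequence (3) stays in $V$ and converges to a point with the same outputs as $w^*$ on all of $X$. Condition (4) admits constant rates and the rule $1/\eta_{m+1}=1/\eta_m+\beta$ of [7].

## 3 The Main Theorem

We use one condition on the activation and two alternative conditions on the targets.

$(A1)$ $g$ is real analytic on $\mathbb R$, $g'>0$, and $g-g(0)$ is odd.

$(A2)$ $N\ge n\ge8$ and $O(x)=g(x_1x_2\cdots x_n)$.

$(A3)$ $O(x)=g\big(\prod_{i=1}^{N_0}(v_i\cdot\xi)\big)$, $N=N_0+8r$ and $n\ge2N_0+8r$, where $N_0,r\ge1$.

The logistic function, $\tanh$ and the identity satisfy $(A1)$. Under $(A2)$ or $(A3)$ the minimum of $E$ is $0$, since spare nodes can be set to the constant $1$. Put

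$$\eta^*=\frac{2}{g'(1)^2\,N(n+1)}.\tag{5}$$

**Theorem 1.** *Let $(A1)$ and $(A2)$ hold.*

*(a) If $N=n$ and $r$ is an integer with $1\le r\le n/8$, there are at least*

$$\frac{2^r\,n!}{r!\,(8!)^r\,(n-8r)!}\tag{6}$$

*traps with pairwise different output functions. Each of them gives the correct output on exactly $2^{n-r}$ inputs and the output $g(0)$ on the others, so that*

$$E(w^*)=(1-2^{-r})E(0).\tag{7}$$

*Each attracts up to the rate*

$$\frac{n}{n+1.36\,r}\,\eta^*>0.85\,\eta^*.\tag{8}$$

*(b) If $n\le N\le n^2/1000$, there is a trap with $E(w^*)\ge(1-2^{-\lfloor n/8\rfloor})E(0)$ that attracts up to the rate $0.85\,\eta^*$.*

*(c) If $\eta_m\equiv\eta>\eta^*$, then for each sequence of orders, the set of $w^0$ for which (3) converges to a zero of $E$ has measure zero. If $N=n$ and $0<\bar\eta<\eta^*$, some zero of $E$ attracts up to the rate $\bar\eta$.*

*If $(A3)$ holds in place of $(A2)$, we have:*

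*(d) For almost every $(v_1,\dots,v_{N_0})$ there is a trap that is correct on exactly $2^{n-r}$ inputs and attracts up to some positive rate.*

For $N=n$, part (c) identifies $\eta^*$ as the critical learning rate. Taking $r=\lfloor n/8\rfloor$ in (a) gives $n^{7n/8}e^{-O(n)}$ traps. Taking $r=\lfloor\sqrt n\rfloor$ for large $n$ gives traps that fit a vanishing fraction of the samples and attract up to $(1-O(n^{-1/2}))\eta^*$.

The theorem does not estimate the probability of reaching a trap from random initial weights. It also does not decide whether parity has traps for $n\le7$ or for arbitrarily large $N$.

## 4 Proof of Theorem 1

The proof rests on five lemmas. Lemma 1 is a criterion for a trap, and Lemmas 2–5 construct networks that satisfy it. Condition $(A1)$ is assumed throughout. A *linear* function has no constant term, and *even* and *odd* refer to the map $x\mapsto-x$.

**Lemma 1.** *Let $\emptyset\ne A\subset X$, and let $M$ be a smooth submanifold of $\mathbb R^{NP}$ through $w^*$. Suppose that*

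*(i) for each $z\in M$, the output is correct on $A$, and at least four nodes vanish at each $x\notin A$;*

*(ii) every vector orthogonal to all $\nabla p(w^*,x)$, $x\in A$, is tangent to $M$ at $w^*$.*

*Put $a_x(z)=g'(p(z,x))\nabla p(z,x)$. Then $w^*$ is a trap or a zero of $E$, and it attracts up to every rate $\bar\eta$ with $\bar\eta\max_x\|a_x(w^*)\|^2<2$.*

*Proof.* Let $z\in M$. For $x\in A$ the residual is zero. For $x\notin A$ the polynomial $p(\cdot,x)$ vanishes to order at least four at $z$. In both cases

$$\nabla f_x(z)=0,\qquad\nabla^2f_x(z)=a_x(z)a_x(z)^T.\tag{9}$$

The outputs are constant on $M$, so the $a_x(z)$ are normal to $M$. By (ii) they span the normal space at $w^*$, and hence at nearby points of $M$.

We work in a small ball about $w^*$. The positive constants below do not depend on the point of this ball, the order, or the rate $\eta\le\bar\eta$. Write $w=z+e_0$, where $z$ is the point of $M$ nearest to $w$. Then $e_0$ is normal to $M$ at $z$, so

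$$\sum_x(a_x(z)\cdot e_0)^2\ge c_1\|e_0\|^2.\tag{10}$$

By (9),

$$\sum_x\pi_x\big(f_x(w)-f_x(w^*)\big)=\tfrac12\sum_x\pi_x(a_x(z)\cdot e_0)^2+O(\|e_0\|^3)$$

for any fixed positive $\pi_x$. By (10) this is nonnegative near $w^*$, which proves the first assertion.

Now run one epoch from $w$ with rate $\eta$. Let $a_j$ be the vector $a_x(z)$ of its $j$-th input, and define $e_j=e_{j-1}-\eta(a_j\cdot e_{j-1})a_j$. Since $2-\eta\|a_j\|^2\ge c_2$,

$$\|e_j\|^2\le\|e_{j-1}\|^2-c_2\eta\,(a_j\cdot e_{j-1})^2.\tag{11}$$

Moreover,

$$a_j\cdot e_0=a_j\cdot e_{j-1}+\eta\sum_{i<j}(a_j\cdot a_i)(a_i\cdot e_{i-1}),$$

so $\sum_j(a_j\cdot e_0)^2\le C_1\sum_j(a_j\cdot e_{j-1})^2$. With (10) and (11) this gives $\|e_J\|\le(1-2c_3\eta)\|e_0\|$.

By (9), the $j$-th actual iterate is $z+e_j+O(\eta\|e_0\|^2)$. Thus, if the ball is small enough, the distances $D_m=\operatorname{dist}(w^{mJ},M)$ satisfy

$$D_{m+1}\le(1-c_3\eta_m)D_m\tag{12}$$

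whenever epoch $m$ starts in it. The path length of that epoch is at most $C_2\eta_mD_m\le(C_2/c_3)(D_m-D_{m+1})$. By induction, for $w^0$ close to $w^*$ the whole path has length at most $C_2D_0/c_3$ and stays in any prescribed neighborhood of $w^*$. It therefore converges, and (4) and (12) place its limit in $M$. ∎

Next, index eight bits by $a\in\mathbb F_2^3$ and define

$$y_k(x)=\sum_a(-1)^{k\cdot a}x_a\quad(k\in\mathbb F_2^3),\qquad H=\Big\{x:\prod_ax_a=-1\Big\}.\tag{13}$$

The $y_k$ form a basis of the linear functions, and $\sum_ky_k^2=64$ on the cube.

**Lemma 2.** *(i) At each point outside $H$, at least four of the $y_k$ vanish. On $H$ we have $\prod_ky_k=-768$ and $\sum_ky_k^{-2}=16/9$.*

*(ii) The sixteen functions $y_k$, $1/y_k$ are linearly independent on $H$.*

*(iii) If the $u_k$ are linear and $\sum_ku_k/y_k$ is constant on $H$, then each $u_k$ is a multiple of $y_k$.*

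*Proof.* (i) Outside $H$, each $y_k$ is a sum of eight signs of which an even number are negative. It is therefore divisible by $4$. As $\sum y_k^2=64$, at most four of the $y_k$ are nonzero.

The sixteen vectors $(s(-1)^{h\cdot a})_a$, with $s=\pm1$ and $h\in\mathbb F_2^3$, lie outside $H$ and differ pairwise in at least four places. Changing one coordinate $t$ in one of them produces $128$ distinct points of $H$, hence all of $H$. At the point given by $(s,h,t)$,

$$y_k=-2s(-1)^{(k+h)\cdot t}(1-4\delta_{kh}).\tag{14}$$

So $\prod y_k=2^8\cdot(-3)$ and $\sum y_k^{-2}=7/4+1/36$.

(ii) Suppose $\sum_k(\alpha_k/y_k+\beta_ky_k)=0$. For fixed $s$ and $h$, the terms are multiples of distinct characters of $t$, by (14). Hence $\alpha_k+\beta_ky_k^2=0$ for each $k$. As $h$ varies, $y_k^2$ takes both values $4$ and $36$, so $\alpha_k=\beta_k=0$.

(iii) Fix $b\ne0$ in $\mathbb F_2^3$, and let $\alpha_k$ be the coefficient of $y_{k+b}$ in $u_k$. The coefficient of the character $(-1)^{b\cdot t}$ in $\sum u_k/y_k$ must vanish. By (14), this says that

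$$\sum_k\alpha_k-\tfrac43\alpha_h-4\alpha_{h+b}=0\qquad\text{for all }h.\tag{15}$$

Summing over $h$ gives $\sum\alpha_k=0$. Then $\alpha_h=-3\alpha_{h+b}=9\alpha_h$, so $\alpha_h=0$. ∎

We build networks from parts that use disjoint sets of bits. A *block* consists of a set $B$ of bits, a nonempty set $A_B\subset\{-1,1\}^B$, and a tuple $\ell=(\ell_k)$ of affine functions of these bits, its nodes, with the following properties.

$(B1)$ No node vanishes on $A_B$, and at least four vanish at each point outside $A_B$.

$(B2)$ On $A_B$, the functions $1$ and $x_a$ $(a\in B)$ are linearly independent, and so are the functions $1$ and $1/\ell_k$.

$(B3)$ There is a manifold $M_B$ of tuples through $\ell$, all satisfying $(B1)$ and having the same product on $A_B$. Its tangent space at $\ell$ contains every tuple $(u_k)$ of affine functions of the bits in $B$ with $\sum u_k/\ell_k=0$ on $A_B$.

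A block is *strong* if the functions $1$, $x_a$, $1/\ell_k$, taken all together, are linearly independent on $A_B$.

**Lemma 3.** *Partition the $n$ bits into blocks, all but at most one of which are strong. Let $w^*$ consist of all their nodes, and put $A=\prod_BA_B$. If the output of $w^*$ is correct on $A$, then the hypotheses of Lemma 1 hold.*

*Proof.* Form $M$ near $w^*$ by choosing a tuple from each $M_B$ and multiplying its first node by a number $c_B$, subject to $\prod c_B=1$. This is a submanifold, and it satisfies hypothesis (i).

A vector orthogonal to all $\nabla p(w^*,x)$, $x\in A$, is a tuple of affine functions $u_k$ of all $n$ bits such that

$$\sum_{k=1}^Nu_k/\ell_k=0\quad\text{on }A.\tag{16}$$

Let $u_{kB}$ be the linear part of $u_k$ in the bits of $B$, let $K_B$ index the nodes of $B$, and let $F_B$ be the space of functions on $A_B$ modulo constants. Take two different blocks $B$ and $C$, named so that $B$ is strong. Differencing (16) once in the bits of $B$ and once in those of $C$ gives

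$$\sum_{k\in K_B}\frac1{\ell_k}\otimes u_{kC}+\sum_{k\in K_C}u_{kB}\otimes\frac1{\ell_k}=0\quad\text{in }F_B\otimes F_C.\tag{17}$$

The $1/\ell_k$ with $k\in K_B$ are independent modulo affine functions. With $(B2)$ for $C$, this gives $u_{kC}=0$ for $k\in K_B$. The second sum then vanishes, and $(B2)$ gives $u_{kB}=0$ for $k\in K_C$.

Thus each $u_k$ involves only the bits of its own block. By (16), each sum $\sum_{k\in K_B}u_k/\ell_k$ is a constant $\lambda_B$, and $\sum\lambda_B=0$. Subtract the tangent vector of $M$ along which $c_B$ has derivative $\lambda_B$. What remains is tangent to $\prod M_B$ by $(B3)$. This proves hypothesis (ii). ∎

A *parity block* is a block with $\prod_k\ell_k=\prod_{a\in B}x_a$ on $A_B$. Its *load* is $\sigma_B=\max_{A_B}\sum_k\ell_k^{-2}$. Put

$$\sigma_0=\tfrac{16}{9}\,768^{1/4}<9.36.\tag{18}$$

**Lemma 4.** *The following parity blocks exist.*

*(i) A strong block with 8 bits, 8 nodes and load $\sigma_0$, where $A_B$ is either of the two sets on which $\prod x_a$ is constant.*

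*(ii) A strong block with 7 bits, 8 nodes and load $\sigma_0$, where $A_B=\{\prod x_a=-1\}$.*

*(iii) For $b=1,2,3$, a block with $b$ bits, $b$ nodes and load $b$, where $A_B$ is the whole cube.*

*(iv) A strong block with 4 bits, 4 nodes and load arbitrarily close to 4, where $A_B$ is the whole cube.*

*Proof.* (i) Take $\ell_k=768^{-1/8}y_k$ and $A_B=H$. Let $M_B$ consist of the rescalings of the nodes that preserve their product. Since $H=-H$, every linear relation on $H$ splits into an even and an odd part. Lemma 2(i) and (ii) now give $(B1)$, $(B2)$, strength and the load.

In the relation of $(B3)$, the odd part forces the constant terms of the $u_k$ to vanish, by Lemma 2(ii). The even part gives $u_k=c_k\ell_k$ with $\sum c_k=0$, by Lemma 2(iii). This proves $(B3)$. To obtain the other half of the cube, reverse the sign of one bit and of one node.

(ii) Set one bit equal to $1$ in the block with $A_B=H$. Affine functions of the other seven bits are the restrictions of linear functions of all eight. An even or odd relation holds on this half of $H$ exactly when it holds on $H$. So Lemma 2 gives all the properties again.

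For (iii) and (iv) we use as many linear nodes as bits. In this situation $(B3)$ follows from $(B2)$ if the functions $x_a/\ell_k$ span all even functions. Indeed, the map $\ell\mapsto\prod\ell_k/\prod x_a$, from linear tuples to even functions, has differential $u\mapsto\sum u_k/\ell_k$. It is then a submersion, and we take $M_B$ to be its fiber near $\ell$. Constant terms of the $u_k$ are excluded by the odd part of the relation.

(iii) Take $\ell_k=x_k$. The products $x_ax_k$ span the even functions of at most three bits.

(iv) For small $\varepsilon>0$ take $\ell_k=x_k+\varepsilon m_k$, where

$$m_1=x_2+x_4,\quad m_2=x_3-x_1,\quad m_3=x_4-x_2,\quad m_4=-x_1-x_3.\tag{19}$$

At each point of the cube, exactly two of the numbers $x_km_k$ are nonzero. They equal $\pm2$ and their sum is $0$. Hence $\prod\ell_k=(1-4\varepsilon^2)x_1x_2x_3x_4$. We also have

$$1/\ell_k=x_k-\varepsilon m_k+\varepsilon^2x_km_k^2+O(\varepsilon^3).\tag{20}$$

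In the basis of square-free monomials, the cubic part of $1/\ell_k$ is $\pm2\varepsilon^2x_{k-1}x_kx_{k+1}+O(\varepsilon^3)$, with indices modulo 4. These four monomials are distinct, which gives strength and $(B2)$.

For $a<k$, the function $x_a/\ell_k$ equals $x_ax_k+O(\varepsilon)$, and its coefficient of $x_1x_2x_3x_4$ is $O(\varepsilon^2)$. Furthermore,

$$\varepsilon^{-1}\Big(\frac{x_3}{\ell_1}-\frac{x_1}{\ell_3}\Big)=x_1m_3-x_3m_1+4\varepsilon x_1x_2x_3x_4+O(\varepsilon^2).\tag{21}$$

These seven functions and the constant $1=\ell_1/\ell_1$ have determinant $\pm4\varepsilon+O(\varepsilon^2)$ in the basis of the eight even monomials. So they span the even functions. Finally, divide one node by $1-4\varepsilon^2$. The load tends to $4$ as $\varepsilon\to0$. ∎

The last lemma lets many copies of block (i) share their bits.

**Lemma 5.** *Index $q=8^d$ bits by the points of $\mathbb F_8^d$. Let $\mathcal L$ be a set of affine lines containing all the lines of some direction. Then there is a strong parity block with $8|\mathcal L|$ nodes and load $\sigma_0|\mathcal L|$ for which*

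$$A_B=\Big\{x:\prod_{a\in L}x_a=1\text{ for all }L\in\mathcal L\Big\}.\tag{22}$$

*Proof.* On each $L\in\mathcal L$, place the eight nodes of Lemma 4(i) for the half $\prod_{a\in L}x_a=1$. Property $(B1)$ and the value of the load follow. The lines of one direction partition the bits, so both the product of the nodes and the product of the bits equal $1$ on $A_B$.

We claim that a sum of lines modulo 2, say $W$, with $1\le|W|\le8$ is a line. A polynomial over $\mathbb F_8$ of degree at most $6$ sums to zero on every line, and hence on $W$. If $|W|\le7$, choose a point of $W$ and cover the others by at most six hyperplanes that miss it. If $|W|=8$ and $W$ is not a line, choose three non-collinear points of $W$. One hyperplane covers the second and third and misses the first, and five more hyperplanes missing the first cover the rest. In both cases, the product of the equations of these hyperplanes is nonzero at exactly one point of $W$. This contradiction proves the claim.

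The monomials $x_T=\prod_{a\in T}x_a$ are characters of the group $A_B$. Two of them coincide exactly when $T\triangle T'$ is a sum of lines of $\mathcal L$. By the claim, two different monomials of degree at most $4$ can coincide only if $T$ and $T'$ are complementary halves of a line. Distinct characters are linearly independent.

Suppose now that $\sum u_k/\ell_k=0$ on $A_B$. The nodes on a line $L$ contribute

$$e_L+h_L+\sum_{a\notin L}x_ah_{L,a}.\tag{23}$$

Here $e_L$ comes from the linear parts of the $u_k$ in the bits of $L$, and $h_L$ comes from their constant terms. The functions $h_L$ and $h_{L,a}$ are combinations of the eight reciprocals $1/\ell_k$ belonging to $L$. Since $x_L=1$, these odd functions are combinations of monomials of degrees 1 and 3 in the bits of $L$. The even function $e_L$ is a combination of those of degrees 0, 2 and 4.

Let $T\subset L$ with $|T|=3$, and let $a\notin L$. Two lines share at most one point. Hence the character $x_ax_T$ occurs in the total sum only through $x_ah_{L,a}$, and $x_T$ occurs only through $h_L$. So $h_{L,a}$ and $h_L$ are linear, and by Lemma 2(ii) all their coefficients with respect to the $1/\ell_k$ vanish.

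We are left with $\sum_Le_L=0$. A nonconstant character of $e_L$ belongs to no other line, so each $e_L$ is constant. By Lemma 2(iii), each $u_k$ is a multiple of $\ell_k$. Thus $(B3)$ holds, with $M_B$ the rescalings that preserve the product.

Finally, if a sum $\sum_Lh_L$ is affine, its cubic characters show in the same way that all its coefficients vanish. The functions $1$ and $x_a$ are distinct characters. So the block is strong and satisfies $(B2)$. ∎

**Proof of Theorem 1.** Under $(A2)$, a network assembled from parity blocks as in Lemma 3 is correct on $A$. Its output elsewhere is $g(0)$, which is incorrect. By $(A1)$ each incorrect sample contributes $E(0)/2^n$, so

$$E(w^*)=(1-2^{-n}|A|)E(0).\tag{24}$$

On $A$ we have $|p|=1$ and $\|\xi\|^2=n+1$. Since $g'$ is even,

$$\|a_x(w^*)\|^2=g'(1)^2(n+1)\sum_k\ell_k(x)^{-2}\le\frac{2\sigma}{N\eta^*},\qquad\sigma=\sum_B\sigma_B.\tag{25}$$

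By Lemmas 1 and 3, $w^*$ is a trap if $A\ne X$, and it attracts up to every rate smaller than $N\eta^*/\sigma$.

(a) Choose $r$ disjoint sets of eight bits, and on each of them one of the two blocks of Lemma 4(i). Divide the other bits into blocks of type (iv) and at most one block of type (iii). Then $N=n$ and $|A|=2^{n-r}$, which gives (7). By (18) we can arrange that $\sigma<n+1.36r$, which gives (8).

The number of choices of the $r$ sets and their signs is (6). The monomials that are constant on $A$ correspond exactly to the unions of the chosen sets. Hence $A$ determines these sets and signs, and the output functions are different.

(b) The hypothesis forces $n\ge1000$. Write $N-n=8i+j$ with $0\le j\le7$, and let $q$ be the largest power of $8$ not exceeding $n-49$. Then $q\ge0.118n$ and $q-8\ge0.11n$. The affine space with $q$ points has $q/8$ lines in each direction. The number of lines outside one direction is

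$$\frac{q(q-1)}{56}-\frac q8=\frac{q(q-8)}{56}\ge\frac{n^2}{8000}\ge i.\tag{26}$$

So Lemma 5 provides a block with $q$ bits and $q+8i$ nodes. Add $j$ blocks of type (ii), and then as many blocks of type (i) as possible. Put the remaining bits, at most seven, into at most one block of type (iv) and at most one of type (iii). The number of nodes is $n+8i+j=N$.

On $A$, parity is prescribed on disjoint sets of seven or eight bits that cover at least $n-7$ bits. There are at least $\lfloor n/8\rfloor$ such sets, so $|A|\le2^{n-\lfloor n/8\rfloor}$. By (18) we can arrange that $\sigma<1.17N$. Since $0.85\cdot1.17<1$, the assertion follows from (24) and (25).

(c) At any zero $z$ of $E$ we have $\prod_k|z_k\cdot\xi|=1$ for all $x$. The inequality of arithmetic and geometric means gives $\sum_k(z_k\cdot\xi)^{-2}\ge N$. The step $S_x(w)=w-\eta\nabla f_x(w)$ therefore satisfies

$$\det DS_x(z)=1-\eta\|a_x(z)\|^2\le1-2\eta/\eta^*<-1.\tag{27}$$

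On a small ball $V$ about $z$, every $S_x$ is thus injective and multiplies volume by at least some $\lambda>1$. Fix the orders and a time $i$. The set of points $w^i$ whose iterates never leave $V$ has volume at most $\lambda^{-t}\operatorname{vol}V$ for every $t$, so it is a null set.

Each $S_x$ is analytic, and $DS_x(0)=I$ because $N\ge3$. So $S_x$ is a local diffeomorphism outside a null set, and preimages of null sets under it are null. Cover the zeros of $E$ by countably many balls $V$, and take the union over these balls and all $i$. This proves the first assertion.

For the second, use the construction in (a) with $r=0$. Then $A=X$, and $\sigma$ can be made arbitrarily close to $n$.

(d) Let $w^*$ consist of $v_1,\dots,v_{N_0}$ and the nodes of $r$ disjoint blocks of type (i) on the last $8r$ bits, each taken with the half $\prod x_a=1$. Let $A$ be the set on which these $r$ conditions hold. The output is correct on $A$, and at least four nodes vanish at every other input. Let $M$ be the $(N-1)$-dimensional manifold of rescalings of the nodes that preserve their product. Hypothesis (ii) of Lemma 1 says that the vectors $\nabla p(w^*,x)$, $x\in A$, have their largest possible rank, $NP-N+1$.

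Consider first $v_i\cdot\xi=3+x_{2i-1}+x_{2i}$. This single node is a strong block on two bits, with $M_B$ a point, because its reciprocal is not affine: $\frac15-\frac23+1\ne0$. The manifold constructed in Lemma 3 is then $M$, so the rank is maximal for this choice.

The minors are polynomials in the $v_i$, so the rank is maximal for almost every choice. For almost every choice, no $v_i\cdot\xi$ vanishes on $X$ either, and then the output $g(0)$ is incorrect at every $x\notin A$. Since $|A|=2^{n-r}$, Lemma 1 gives (d). ∎

## References

1. Chen, F., Kunin, D., Yamamura, A. and Ganguli, S.: Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. Advances in Neural Information Processing Systems, **36** (2023).
2. Delsarte, P., Goethals, J.M. and MacWilliams, F.J.: On generalized Reed-Muller codes and their relatives. Information and Control, **16** (1970) 403-442.
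3. Finnoff, W.: Diffusion approximations for the constant learning rate backpropagation algorithm and resistance to local minima. Neural Computation, **6** (1994) 285-295.
4. Furman, Z., Wäldchen, S., Bei, Y. and Hodgkinson, L.: Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057 (2026).
5. Hamey, L.G.C.: XOR has no local minima: a case study in neural network error surface analysis. Neural Networks, **11** (1998) 669-681.
6. Kaczmarz, S.: Angenäherte Auflösung von Systemen linearer Gleichungen. Bulletin International de l'Académie Polonaise des Sciences et des Lettres A, **35** (1937) 355-357.
7. Kang, X., Xiong, Y., Zhang, C. and Wu, W.: Convergence of online gradient algorithm with stochastic inputs for Pi-Sigma neural networks. Proceedings of the IEEE Symposium on Foundations of Computational Intelligence (2007).
8. Li, X., Milzarek, A. and Qiu, J.: Convergence of random reshuffling under the Kurdyka-Łojasiewicz inequality. SIAM Journal on Optimization, **33** (2023) 1092-1120.
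9. MacWilliams, F.J. and Sloane, N.J.A.: The Theory of Error-Correcting Codes, Chapter 14. North-Holland (1977).
10. Qiu, J., Ma, B., Milzarek, A. and Zhang, J.: Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov-Perron framework. arXiv:2608.03001 (2026).
11. Safran, I. and Shamir, O.: Spurious local minima are common in two-layer ReLU neural networks. International Conference on Machine Learning (2018).
12. Shin, Y. and Ghosh, J.: The pi-sigma network: an efficient higher-order neural network for pattern classification and function approximation. International Joint Conference on Neural Networks, **1** (1991) 13-18.
13. Wu, L., Ma, C. and E, W.: How SGD selects the global minima in over-parameterized learning: a dynamical stability perspective. Advances in Neural Information Processing Systems, **31** (2018).
14. Zimmermann, J.P., Balakin, A., Grillo, M. and Loho, G.: Removing spurious minima for planar features by skip connections. arXiv:2610.01728 (2026).
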